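# EXP-completeness of linear programming in measure spaces with the cosine kernel and binary-encoded step data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of a linear program in measure spaces (LPM) with kernel $\cos(2\pi xy)$ on $[0,1]\times[0,T]$ and a rational step function as right-hand side. The cost $h$ is fixed, positive, continuous and piecewise polynomial with rational data. If $h$ attains its minimum at $0$, the optimal value has a closed form. For every other such cost, including the cost $3/2-x$ used by Wen and Wu, approximating the value is EXP-complete when $T$, the step function and the tolerance are written in binary. Hence no polynomial algorithm exists, and this conclusion needs no complexity hypothesis. For polynomially bounded $T$ we give a polynomial algorithm. We also prove that approximate interpolation by nonnegative positive definite functions, at binary-encoded integer nodes and with binary tolerance, is EXP-complete.

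**Key words:** computational complexity, linear programming in measure spaces, lower bounds, positive definite functions

## 1. Introduction

Let $X$ and $Y$ be compact intervals, and let $M^+(X)$ be the cone of finite nonnegative Borel measures on $X$. For a continuous cost $h$, a continuous kernel $\phi$ and densities $f^*,g^*$, consider

$$\begin{array}{lll}\text{LPM:}&\text{minimize}&\int_X h\,d\mu\\[2pt] &\text{subject to}&\mu\in M^+(X),\quad g^*(y)\int_X\phi(x,y)\,d\mu(x)\geqslant f^*(y)\ \text{ a.e. in }Y.\end{array}$$

In [9], Lai and Wu (1994) relate such problems to the general capacity problem. Wen and Wu (2004) [13] give convergent algorithms for five classes of discontinuous data. Their basic routine is a cutting plane method for piecewise continuous data, and they handle bounded variation by solving a sequence of problems with step functions. Their numerical examples all use $\phi(x,y)=\cos(2\pi xy)$, $g^*=1$ and $h(x)=3/2-x$ on the unit square. They prove error bounds but no bound on the running time.

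We ask how fast any algorithm for the step-function problem can be. We keep this kernel, this weight and $X=[0,1]$, and let $Y=[0,T]$. Writing $c_\mu(y):=\int\cos(2\pi xy)\,d\mu(x)$, we obtain

$$\begin{array}{lll}\text{LPM}(f)\text{:}&\text{minimize}&\int_0^1h\,d\mu\\[2pt] &\text{subject to}&\mu\in M^+([0,1]),\quad c_\mu\geqslant f\ \text{ a.e. in }[0,T],\end{array}$$

where $f$ is a step function. This problem belongs to all five classes of [13]. For $h>0$ it has primal and dual Slater points, and its value is Lipschitz in $f$ with constant $h(0)$.

Nevertheless, for $h(x)=3/2-x$, approximating the value is complete for deterministic exponential time (EXP) when the data and the tolerance are written in binary. The same holds for every positive, continuous, rational piecewise polynomial cost with $h(0)>\min h$. The hard right-hand sides are uniformly bounded, nonnegative, and zero outside polynomially many short intervals.

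We know of no earlier lower bound for this problem that applies to all algorithms. The nearest results are of two kinds. Plaisted (1984) [12] proves NP-hardness of problems on sparse univariate polynomials, and Pitowsky (1991) [11] proves NP-completeness of a moment problem on the discrete cube. Moment problems with a short explicit list of constraints have short certificates, by Carathéodory's theorem. Higher complexity is known when a circuit or a proof system specifies the linear program. See Feigenbaum, Koller and Shor (1995) [3] and Fortnow et al. (2008) [4] on succinct games, and Kalai, Raz and Regev (2016) [7] on the no-signaling polytope. In LPM$(f)$, by contrast, the operator is the cosine transform in one variable, and $f$ is listed step by step.

Our proof starts from the theorem of Kalai, Raz and Rothblum (2022) [8] on no-signaling proofs. The main new step shows that a short list of moments, together with the single condition $c_\mu\geqslant0$, can enforce exponentially many linear equations. The moments force $\mu$ to contain a large known measure whose transform nearly vanishes on a set defined by a circuit. The sign condition then constrains the rest of $\mu$ on just that set. This also gives a complexity result for nonnegative positive definite functions, whose extreme rays were studied by Jaming, Matolcsi and Révész (2009) [6].

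Section 2 contains the upper bounds. Section 3 constructs hard moment problems on a finite group, and Section 4 transfers them to LPM$(f)$. Section 5 gives examples.

## 2. Algorithms for LPM with the cosine kernel

Call $h:[0,1]\to(0,\infty)$ *admissible* if it is continuous and piecewise polynomial, with finitely many pieces, rational coefficients and rational breakpoints. We fix such an $h$ and put $h_*:=\min h$. Constants in $O(\cdot)$ depend only on $h$. Let $V(f)$ be the value of LPM$(f)$.

> GAP$(h)$: The input consists of a positive integer $T$, a step function $f$ on $[0,T]$ given by its rational breakpoints and values, and rationals $v$ and $\varepsilon>0$. Distinguish $V(f)\leqslant v$ from $V(f)>v+\varepsilon$.

All numbers are written in binary, and $n$ denotes the input length. Such a problem is *EXP-complete* if it can be solved in time $2^{\mathrm{poly}(n)}$ and every language in EXP has a polynomial-time many-one reduction to it.

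PROPOSITION 2.1. *Let $M_f:=\max\{0,\operatorname{ess\,sup}f\}$. Then* LPM$(f)$ *has an optimal solution, of mass at most $M_fh(0)/h_*$, and*
$$|V(f)-V(\tilde f)|\leqslant h(0)\|f-\tilde f\|_\infty. \tag{1}$$
*If $h(0)=h_*$, then $V(f)=h(0)M_f$.*

*Proof.* The measure $M_f\delta_0$ is feasible. This gives the mass bound, and weak* compactness gives existence. Adding $t\delta_0$ raises $c_\mu$ by $t$, which proves (1), as in [13, Theorem 3.7]. Every feasible measure has mass at least $M_f$, which proves the last assertion. ∎

THEOREM 2.2. *Let $h$ be admissible.*

(i) *$V(f)$ can be computed to within $\varepsilon$ in time polynomial in $n$ and $T$. In particular,* GAP$(h)$ *can be solved in exponential time.*

(ii) *On inputs with $\|f\|_\infty$ and $1/\varepsilon$ bounded by a fixed polynomial in $n$,* GAP$(h)$ *can be solved in $\Sigma_2^p$, the second level of the polynomial hierarchy.*

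*Proof.* Put $\eta:=\min\{\varepsilon,1\}/C$, with $C$ a large constant. Take an integer $R=O(1+M_f)$ exceeding $M_fh(0)/h_*$. Choose uniform grids $X'\subset[0,1]$ and $Y'\subset[0,T]$ with meshes at most $\eta/(RT)$ and $\eta/R$, such that $Y'$ contains the breakpoints of $f$. The grid points can be taken of bit length $\mathrm{poly}(n)$. At a breakpoint, give $f$ the larger of its one-sided values. Since $c_\mu$ is $2\pi\|\mu\|$-Lipschitz, (1) shows that
$$\|\mu\|\leqslant R,\quad c_\mu\geqslant f-O(\eta)\text{ on }Y'\quad\Longrightarrow\quad V(f)\leqslant\textstyle\int h\,d\mu+O(\eta). \tag{2}$$

(i) A rounded Taylor polynomial $\phi_d$, of degree $d$ and bit length polynomial in $n$ and $T$, approximates the kernel to within $\eta/R$. Minimize $\int h\,d\mu$ over nonnegative measures on $X'$ of mass at most $R$, subject to
$$\textstyle\int\phi_d(x,y)\,d\mu(x)\geqslant f(y)-8\eta\qquad(y\in Y').$$
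Rounding an optimal measure to $X'$ and using (2) shows that this program has value $V(f)+O(\eta)$.

In the variables $(\int h\,d\mu,\int1\,d\mu,\dots,\int x^d\,d\mu)$, its feasible set is the intersection of two rational polyhedra. The first is the convex hull of $0$ and the points $R(h(x),1,x,\dots,x^d)$, $x\in X'$. The second is given by the inequalities indexed by $Y'$. Optimization over the first and separation from the second both amount to minimizing a univariate piecewise polynomial over a grid. This takes polynomial time, by isolating the roots of the derivative.

For rational polyhedra with polynomially bounded vertex or facet bit length, linear optimization and separation are polynomial-time equivalent [5, Theorem 6.4.9]. We can therefore separate from both polyhedra, and hence optimize over their intersection.

(ii) We use the sampling argument of [1, 10]. Suppose that $V(f)\leqslant v$. If the optimal measure is nonzero, replace it by $\mathrm{poly}(n)$ equal atoms of the same total mass, sampled independently from it. Then round the positions and the mass. Since $\log|Y'|$ is polynomial, Hoeffding's inequality gives a measure with a description of polynomial length such that
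$$\|\mu\|\leqslant R,\qquad\textstyle\int h\,d\mu\leqslant v+\eta,\qquad c_\mu\geqslant f-\eta\text{ on }Y'.$$
Guess this measure, and check the last inequality universally over $Y'$ to accuracy $\eta$. By (2), the test fails when $V(f)>v+\varepsilon$. ∎

## 3. Moment problems with a nonnegative transform

Fix a language $L\in\mathrm{EXP}$ and an input word $w$. In this section, "compute" means "compute in polynomial time".

In a one-round proof system, a verifier draws a random string $R$ and sends questions $q(R)=(q_1,\dots,q_K)$ to $K$ provers. It receives answers $a=(a_1,\dots,a_K)$ and then accepts or rejects. A *no-signaling strategy* assigns to every question tuple $q$ a probability distribution on answer tuples, whose marginal on each set $I$ of provers depends only on $q_I$.

THEOREM 3.1 (Kalai, Raz and Rothblum [8]). *Every $L\in\mathrm{EXP}$ has a one-round proof system with a polynomial-time verifier, polynomially many provers and messages of polynomial length, with the following properties. If $w\in L$, there are answer functions $a_i=P_i(q_i)$ that are accepted for every $R$. If $w\notin L$, every no-signaling strategy is accepted with probability at most $1/2$.*

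We need this theorem as a linear system that tolerates small residuals. Approximate no-signaling is also treated in [8]. We derive the required form from the exact statement.

LEMMA 3.2. *From $w$ one can compute a rational $\gamma_1\in(0,1]$ and circuits for a set $U\subset\mathbb Z_3^d$ and a matrix $A:U\times\mathbb Z_3^d\to\{-1,0,1\}$ such that:*

(i) *if $w\in L$, some probability vector $z$ on $U$ satisfies $\sum_uz(u)A(u,v)=0$ for all $v$;*

(ii) *if $w\notin L$, every probability vector $z$ on $U$ has $|\sum_uz(u)A(u,v)|>\gamma_1$ for some $v$.*

*Proof.* A *context* is a pair $c=(R,q)$ of an arbitrary random string and an arbitrary question tuple. Let there be $\Gamma$ contexts and $\Delta$ answer tuples, the answers being bit strings of fixed length. Let $U$ consist of all triples $(R,q,a)$ except those in which $q=q(R)$ and the verifier rejects. We extend $z$ by zero outside $U$.

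For each pair of contexts $c,c'$, each set $I$ on which their questions agree, and each partial answer $a^0$, introduce the equation
$$\sum_{a:\,a_I=a^0}\bigl(z(c,a)-z(c',a)\bigr)=0.$$
Encode variables and equations by ternary strings $u$ and $v$, with $A(\cdot,v)=0$ for unused $v$. Put $\gamma_1:=1/(8\Gamma\Delta^2)$. A uniformly random context with the honest answers gives (i).

Suppose that some probability vector $z$ has all residuals at most $\gamma_1$ in absolute value. Put $p_c:=\Gamma z(c,\cdot)$ and $\delta:=1/(8\Delta)$. For a character $\chi$ of the group of answer tuples under XOR, let $I(\chi)$ be the set of provers on which $\chi$ depends. The coefficients $\sum_ap_c(a)\chi(a)$ of two contexts differ by at most $\delta$ if their questions agree on $I(\chi)$.

Define $r_q$ by letting its coefficient at $\chi$ be the average of these coefficients over all contexts that agree with $q$ on $I(\chi)$. Then $r_q$ has total mass $1$, and its marginal on $I$ depends only on $q_I$. Fourier inversion gives $|r_q(a)-p_{(R,q)}(a)|\leqslant\delta$ for all $R$ and $a$. Thus $(r_q+\delta)/(1+\Delta\delta)$ is a no-signaling strategy. It is rejected with probability at most $2\delta\Delta=1/4$, so $w\in L$. ∎

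For a finitely supported measure $\sigma$ on $\mathbb Z^m$, put
$$\hat\sigma(\kappa):=\sum_\xi\sigma(\xi)\cos(2\pi\,\xi\cdot\kappa/3),\qquad\kappa\in\mathbb R^m.$$
At integer $\kappa$ this depends only on residues modulo $3$, and we use the same notation on $\mathbb Z_3^m$. "Symmetric" means invariant under $\xi\mapsto-\xi$. For $\mathcal L\subset\mathbb Z_3^p$, put
$$D(\mathcal L):=\{\xi\in\mathbb Z_3^p:\ \ell\cdot\xi\neq0\text{ for all }\ell\in\mathcal L\}.$$
The next lemma is the usual gate-by-gate encoding of a circuit.

LEMMA 3.3. *From a circuit for $\Omega\subset\mathbb Z_3^d$ one can compute a spanning set $\mathcal L$ of nonzero vectors in some $\mathbb Z_3^p$ with two properties. Every element of $D(\mathcal L)$ has nonzero first coordinate. Moreover, $s\in\Omega$ if and only if $(1,s,t)\in D(\mathcal L)$ for some $t$.*

*Proof.* Require the first coordinate to be nonzero. By symmetry we may take it to be $1$, and then we can impose any affine condition $g\neq0$. The equation $g=0$ is the pair of conditions $g\pm1\neq0$. A variable $t$ is a bit exactly when $t+1\neq0$.

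Write each coordinate of $s$ as the sum of two new bits, and express membership in $\Omega$ by NOT and AND gates on these bits. Introduce a bit for each gate. A NOT gate is an affine equation. For bits, $t_3=t_1t_2$ holds exactly when none of $t_1-t_3$, $t_2-t_3$, $t_1+t_2-t_3$ equals $2$ modulo $3$. Finally, require the output to be $1$. The forms for the first coordinate, for the bits and for the coordinates of $s$ together span the space. ∎

LEMMA 3.4. *From $w$ one can compute a spanning set $\mathcal L\subset\mathbb Z_3^p\setminus\{0\}$, a circuit for a symmetric set $S\subset\mathbb Z_3^p$, and a rational $\gamma_2\in(0,1]$ such that:*

(i) *if $w\in L$, some symmetric probability measure $\alpha$ on $D(\mathcal L)$ has $\hat\alpha=0$ on $S$;*

(ii) *if $w\notin L$, no probability measure $\alpha$ on $D(\mathcal L)$ has $\hat\alpha\geqslant-\gamma_2$ on $S$.*

*Proof.* Define maps $W_a:\mathbb Z_3\to\mathbb Z_3$ by listing their values at $0,1,2$:
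$$W_0=(0,1,2),\qquad W_1=(0,1,0),\qquad W_{-1}=(2,1,2).$$
Thus $W_a$ takes the values $0,1,2$ exactly $1+a$, $1$ and $1-a$ times. Apply Lemma 3.3 to
$$\Omega:=\{(u,v,r,s):\ u\in U,\ v\in\mathbb Z_3^d,\ r\in\mathbb Z_3,\ s=W_{A(u,v)}(r)\}.$$
Let $S$ consist of the vectors $(k_0,k_u,k_v,k_r,k_s,0)$, with $k_0$ arbitrary, for which
$$k_s=0,\ (k_v,k_r)\neq0\qquad\text{or}\qquad k_s\neq0,\ (k_u,k_r)=0. \tag{3}$$
Put $\gamma_2:=\gamma_1/(2\cdot9^{d+1})$.

(i) Draw $u$ from the vector $z$ of Lemma 3.2, and independently draw $(v,r)$ uniformly. Given $v$, the variable $s$ is then uniform. Extend $(1,u,v,r,s)$ to a point of $D(\mathcal L)$. The Fourier coefficients of its law vanish in both cases of (3). Symmetrize this law.

(ii) Suppose that $\hat\alpha\geqslant-\gamma_2$ on $S$. Changing the signs of atoms does not affect $\hat\alpha$, so assume that the first coordinate is always $1$. Let $Z$ be a complex Fourier coefficient of $\alpha$ at a point of $S$. Varying $k_0$ multiplies $Z$ by the three cube roots of unity. One of the three products has real part at most $-|Z|/2$, so $|Z|\leqslant2\gamma_2$.

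Let $z$ be the law of $u$. Fourier inversion gives
$$|\Pr(u,v,r)-3^{-d-1}z(u)|\leqslant2\gamma_2,\qquad|\Pr(v,s)-\tfrac13\Pr(v)|\leqslant2\gamma_2.$$
By the second inequality, $\Pr(v,s=0)-\Pr(v,s=2)$ has absolute value at most $4\gamma_2$. By the first, it is within $2\cdot3^{d+1}\gamma_2$ of $2\cdot3^{-d-1}\sum_uz(u)A(u,v)$. Hence, for every $v$,
$$\Bigl|\sum_uz(u)A(u,v)\Bigr|\leqslant3^{d+1}(2+3^{d+1})\gamma_2\leqslant\gamma_1.$$
Therefore $w\in L$. ∎

We next represent $S$ by the zeros of a nonnegative cosine polynomial with nonnegative coefficients. For a vector of length $m>p$ we write $\xi=(\xi',\xi'')$, where $\xi'$ consists of the first $p$ coordinates. The unit vectors are $e_1,\dots,e_m$.

LEMMA 3.5. *One can compute $m>p$ and a finite set $\mathcal A\subset\mathbb Z^m\cap[-4,4]^m$ such that the following hold, where*
$$\Phi(\kappa):=\sum_{a\in\mathcal A}\bigl(1+2\cos(2\pi\,a\cdot\kappa/3)\bigr)^2.$$

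(a) *Every $a\in\mathcal A$ has $a_m=0$. The map $\xi\mapsto\xi''$ is injective on the set $\mathcal K\subset\mathbb Z_3^m$ of residues of $\{0\}\cup\mathcal A\cup(-\mathcal A)$.*

(b) *Every $k'\in S$ extends to some $k\in\mathbb Z_3^m$ with $k_m=0$ and $\Phi(k)=0$.*

(c) *If $\kappa\in\mathbb R^m$ and $\delta:=\sqrt{\Phi(\kappa)}<1/m$, there is an integer vector $k'$ with residue in $S$ and $\|\kappa'-k'\|_\infty\leqslant\delta/3$.*

*Proof.* Apply Lemma 3.3 to $S$ to obtain $\mathcal B\subset\mathbb Z_3^q$. Put $m:=p+q+2\geqslant5$ and $e:=e_{m-1}$. Let $\mathcal A$ consist of:

- the vectors of $\mathcal B$, written with entries $0,\pm1$ and placed in coordinates $p+1,\dots,p+q$;
- the vector $e$;
- the vectors $e\pm g$, where $g=e_i-e_{p+1+i}$ with $i\leqslant p$, or $g=3e_i$ with $i<m$.

(a) Let $\xi\in\mathcal K$. If $\xi_{m-1}=0$, then $\xi'=0$. Otherwise $\xi_i=-\xi_{p+1+i}$ for all $i\leqslant p$. In both cases $\xi''$ determines $\xi$.

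(b) Choose $(1,k',t)\in D(\mathcal B)$ and take $k:=(k',(1,k',t),1,0)$. Then $a\cdot k\neq0$ modulo $3$ for every $a\in\mathcal A$, so $\Phi(k)=0$.

(c) We use the elementary inequality $|1+2\cos(2\pi t/3)|\geqslant\operatorname{dist}(t,\mathbb Z\setminus3\mathbb Z)$. It shows that each $a\cdot\kappa$ is within $\delta$ of an integer $n_a$ not divisible by $3$.

The integer $n_{e+g}+n_{e-g}-2n_e$ has absolute value at most $4\delta<1$. So $n_{e\pm g}=n_e\pm r_g$ for an integer $r_g$, and $|g\cdot\kappa-r_g|\leqslant\delta$. None of $n_e-r_g$, $n_e$, $n_e+r_g$ is divisible by $3$, and hence $3\mid r_g$.

Taking $g=3e_i$ shows that $\kappa_i$ is within $\delta/3$ of an integer $k_i$ for $i<m$. Set $k_m:=0$. Since $\|a\|_1\leqslant m$, we have $|a\cdot k-n_a|\leqslant(1+m/3)\delta<1$, and so $a\cdot k=n_a$. Modulo $3$, the block $(k_{p+1},\dots,k_{p+q})$ therefore lies in $D(\mathcal B)$, and $k_i=k_{p+1+i}$ for $i\leqslant p$. As $S$ is symmetric, the residue of $k'$ lies in $S$. ∎

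The following theorem is the central step. The prescribed moments must be computable without knowing $\alpha$. A similar requirement, that local marginals be independent of the witness, appears in the work of Broadbent and Grilo [2] on quantum marginals.

THEOREM 3.6. *From $w$ one can compute a spanning set $\Lambda\subset\mathbb Z_3^m$ containing $0$, rationals $b_k\in[-1,1]$ $(k\in\Lambda)$ with $b_0=1$, and a rational $\gamma\in(0,1]$ such that:*

(i) *if $w\in L$, there is a symmetric probability measure $\sigma$ on $\mathbb Z^m\cap[-8,8]^m$ with $\hat\sigma\geqslant0$ on all of $\mathbb R^m$ and $\hat\sigma(k)=b_k$ for $k\in\Lambda$;*

(ii) *if $w\notin L$, no nonnegative measure $\rho$ on $\mathbb Z_3^m$ satisfies*
$$\hat\rho\geqslant-\gamma\ \text{ on }\mathbb Z_3^m,\qquad|\hat\rho(k)-b_k|\leqslant\gamma\ \text{ for }k\in\Lambda. \tag{4}$$

*Proof.* We work without normalization, and divide $\sigma$, $\gamma$ and all $b_k$ by $b_0\geqslant1$ at the end. Put
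$$\sigma_0:=\frac{\gamma_2}4\delta_0+\frac{m^2}{\gamma_2}\sum_{a\in\mathcal A}(3\delta_0+2\delta_a+2\delta_{-a}+\delta_{2a}+\delta_{-2a}).$$
Modulo $3$, this measure has support $\mathcal K$. Its transform satisfies
$$\hat\sigma_0=\frac{\gamma_2}4+\frac{m^2}{\gamma_2}\Phi\geqslant m\sqrt\Phi. \tag{5}$$

Let $E:=\mathcal K\cup\{\pm e_m\}$. We compute a linear map $H:\mathbb Z_3^m\to\mathbb Z_3^s$ that depends only on $\xi''$, is injective on $E$, and has $3^s\leqslant|E|^2$. Start with $\xi\mapsto\xi''$, which is injective on $E$ by Lemma 3.5(a). While the target has more than $|E|^2$ elements, find a vector that is not a difference of two images of points of $E$, and factor out the line it spans. This preserves injectivity on $E$.

Let $\mathcal L'$ consist of the vectors $(\ell,0)$, $\ell\in\mathcal L$, together with $e_{p+1},\dots,e_m$. It spans $\mathbb Z_3^m$. Define
$$\Lambda:=\{H^{\mathsf T}u+t\ell:\ u\in\mathbb Z_3^s,\ t\in\mathbb Z_3,\ \ell\in\mathcal L'\},$$
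$$b_k:=\hat\sigma_0(k)+\cos(2\pi k_m/3)\cdot\begin{cases}1,&k'=0,\\-1/2,&k'\neq0.\end{cases}$$
The set $\Lambda$ has polynomial size. Put $\eta:=\gamma_2/16$ and $\gamma:=\eta/(3^{s+1}|\mathcal L'|)$.

(i) Take $\alpha$ from Lemma 3.4(i), regarded as a measure on $\{0,\pm1\}^p$. Let $\sigma_1$ be the law of $(\xi',0)\pm e_m$, where $\xi'$ has law $\alpha$ and the sign is independent and uniform. Put $\sigma:=\sigma_0+\sigma_1$. We have
$$\hat\sigma_1(\kappa)=\hat\alpha(\kappa')\cos(2\pi\kappa_m/3).$$
For $k\in\Lambda$, either $k'=0$ or $k'=\pm\ell$ with $\ell\in\mathcal L$. In the latter case $\hat\alpha(k')=-1/2$, because $\alpha$ is supported on $D(\mathcal L)$. Thus $\hat\sigma(k)=b_k$.

We claim that $|\hat\alpha(\kappa')|\leqslant m\delta$ for every real $\kappa$, where $\delta=\sqrt{\Phi(\kappa)}$. This is clear if $\delta\geqslant1/m$. Otherwise Lemma 3.5(c) and the vanishing of $\hat\alpha$ on $S$ give $|\hat\alpha(\kappa')|\leqslant(2\pi/3)p\delta/3\leqslant m\delta$. Now (5) yields $\hat\sigma\geqslant0$.

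(ii) Suppose that $\rho$ satisfies (4). We may symmetrize it. For $\ell\in\mathcal L'$, let $\rho^\ell$ be the image of $\rho$ under $\xi\mapsto(H\xi,\ell\cdot\xi)$. Let $\sigma^\ell$ be the image of $\sigma_0$ under the same map, plus one of the following probability measures:

- the uniform measure on $\{\pm He_m\}\times\{\pm1\}$, if $\ell$ comes from $\mathcal L$;
- the image of $\frac12(\delta_{e_m}+\delta_{-e_m})$, if $\ell=e_i$ with $i>p$.

The transform of $\sigma^\ell$ at $(u,t)$ is $b_{H^{\mathsf T}u+t\ell}$. Both $\rho^\ell$ and $\sigma^\ell$ are symmetric, so Fourier inversion gives $|\rho^\ell-\sigma^\ell|\leqslant\gamma$ pointwise.

Call $\xi$ *good* if $(H\xi,\ell\cdot\xi)\in\operatorname{supp}\sigma^\ell$ for every $\ell\in\mathcal L'$. The remaining points have $\rho$-mass at most $3^{s+1}|\mathcal L'|\gamma=\eta$. A good point satisfies $H\xi=H\zeta$ for a unique $\zeta\in E$. If $\zeta\in\mathcal K$, then $\ell\cdot\xi=\ell\cdot\zeta$ for all $\ell\in\mathcal L'$, and so $\xi=\zeta$. If $\zeta=\pm e_m$, then $\xi''=\zeta''$ and $\xi'\in D(\mathcal L)$. Let $\rho_1$ be the restriction of $\rho$ to the good points of this second kind.

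The mass prescribed for the class of $\zeta$ is $\sigma_0(\zeta)$ if $\zeta\in\mathcal K$, with $\sigma_0$ reduced modulo $3$, and is $1/2$ if $\zeta=\pm e_m$. The masses of the good points in these classes differ from the prescribed ones by at most $3\gamma|E|+\eta\leqslant2\eta$ in total. Hence
$$\|\rho_1\|\geqslant1-2\eta\geqslant\tfrac12,\qquad\|\rho-\sigma_0-\rho_1\|\leqslant3\eta.$$

Let $\alpha$ be the law of $\xi'$ under $\rho_1/\|\rho_1\|$. Given $k'\in S$, extend it to $k$ by Lemma 3.5(b). Then $\hat\sigma_0(k)=\gamma_2/4$ and $k_m=0$, so
$$\|\rho_1\|\,\hat\alpha(k')=\hat\rho_1(k)\geqslant-\gamma-\gamma_2/4-3\eta\geqslant-\gamma_2/2.$$
Thus $\hat\alpha\geqslant-\gamma_2$ on $S$, and Lemma 3.4 gives $w\in L$. ∎

## 4. Conditions for the absence of a polynomial algorithm

LPM$(f)$ imposes only lower bounds on $c_\mu$, whereas Theorem 3.6 prescribes moments from both sides. The missing upper bounds must come from the fixed cost. Write $\|t\|_{\mathbb Z}$ for the distance from $t$ to the nearest integer.

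LEMMA 4.1. *Let $h$ be admissible with $h(0)>h_*$. There are an integer $N$, an even integer $j$ with $2\leqslant j\leqslant N-1$, and $\lambda_*>0$ with the following property. For every $J\geqslant1$ there is a function*
$$P(x)=\sum_{y\in Y_0}\lambda_y\cos(2\pi xy),\qquad\lambda_y\geqslant0,$$
*where $Y_0\subset\frac12\mathbb Z\cap[0,O(2^J)]$ can be listed in time polynomial in $J$, such that:*

(a) *$P\leqslant h+O(2^{-J})$ on $[0,1]$;*

(b) *$P(l/N)=h(l/N)$ for $l\in\{0,j-1,j,j+1\}$;*

(c) *each $y\in\{0,\frac12,1,\dots,N\}$ belongs to $Y_0$ and has $\lambda_y\geqslant\lambda_*$.*

*Proof.* Let $x_0>0$ minimize $h$. For large $N$, let $j$ be the largest even integer not exceeding $Nx_0-1$. Define an even function $q$ on $\mathbb Z_{2N}$ by
$$q(\pm l):=h(l/N)-h_*\quad\text{for }l\in\{0,j-1,j,j+1\},$$
and $q:=0$ elsewhere. Its values away from $0$ are nonnegative and sum to $O(1/N)$. Fix $N$ so large that this sum is less than $q(0)$. All discrete Fourier coefficients of $q$ are then positive, so
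$$q(l)=\sum_{r=0}^{2N-1}q_r\cos(\pi rl/N),\qquad q_r>0.$$
Put $p(x):=h_*+\sum_rq_r\cos(\pi rx)$. Then $p\leqslant h$ at all points $l/N$, with equality at the four points in (b). Since $p-h$ is Lipschitz and $h\geqslant h_*>0$, there is a fixed positive integer $K$ such that
$$p(x)\leqslant h(x)\exp\bigl(K\|Nx\|_{\mathbb Z}/2\bigr)\qquad(0\leqslant x\leqslant1).$$

Now let
$$G(x):=1-\sum_{t=0}^{J-1}2^{-t-2}\bigl(1-\cos(2\pi2^tNx)\bigr).$$
Then $0\leqslant G\leqslant1$ and $G(l/N)=1$. If $2^{-t-2}\leqslant\|Nx\|_{\mathbb Z}\leqslant2^{-t-1}$ with $t<J$, the $t$-th cosine is nonpositive, so the $t$-th term is at least $\|Nx\|_{\mathbb Z}/2$. If there is no such $t$, then $\|Nx\|_{\mathbb Z}<2^{-J-1}$. In either case,
$$G(x)\leqslant\exp\bigl(2^{-J}-\|Nx\|_{\mathbb Z}/2\bigr).$$
Therefore $P:=pG^K$ satisfies (a) and (b).

Both $p$ and $G$ have nonnegative cosine coefficients, and hence so does $P$. Expanding the product gives at most $2N(2J+1)^K$ frequencies, each of size $O(2^J)$. The constant coefficient of $G$ is at least $1/2$, and its coefficient at frequency $N$ is $1/4$. Together with $q_r>0$, this gives (c). ∎

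THEOREM 4.2. *Let $h$ be admissible. If $h(0)=h_*$, then* GAP$(h)$ *can be solved in polynomial time. If $h(0)>h_*$, then* GAP$(h)$ *is EXP-complete, even for step functions with $0\leqslant f\leqslant C_h$, where $C_h$ depends only on $h$.*

*Proof.* By Proposition 2.1 and Theorem 2.2, only hardness remains. Take $N,j$ from Lemma 4.1, and fix an integer $a$ with $2a(1-\cos(\pi/(2j)))\geqslant1$. Set
$$a_0:=2a,\qquad a_{j-1}=a_{j+1}:=a,\qquad a_j:=1,$$
and $a_l:=0$ for the other $l\in\{0,\dots,N\}$. Put $\bar\mu:=\sum_la_l\delta_{l/N}$ and $v_0:=\int h\,d\bar\mu$.

*The instance.* Given $w$, compute $m,\Lambda,b_k,\gamma$ from Theorem 3.6. Let $J$ be the least integer with $2^J\geqslant(Cm^2/\gamma)^4$, where $C$ is a sufficiently large constant depending on $h$. Put
$$\tau:=2^{-J},\qquad B:=3N\cdot8^J,\qquad T:=4B^m,\qquad y(k):=\sum_{i=1}^mk_iB^i.$$
Regard $\Lambda$ as a subset of $\{0,1,2\}^m$. Let $\Lambda':=\Lambda\cup\{3e_1,\dots,3e_m\}$, and put $b_{3e_i}:=1$. We define *nodes* and their *targets* $\beta$ by
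$$\begin{aligned}\beta(y)&:=c_{\bar\mu}(y)&&(y\in Y_0),\\ \beta(y(k)+r/2)&:=c_{\bar\mu}(r/2)+(b_k-1)\cos(\pi rj/N)&&(k\in\Lambda',\ 0\leqslant r<2N),\end{aligned}$$
where $r$ is an integer. The two lists overlap only for $k=0$, and there the definitions agree.

For each node $y$, compute a rational number in $[\beta(y)-2\tau,\beta(y)-\tau]$, and let $f$ equal its positive part on $[y,y+1/B]$. These intervals are disjoint. Put $f:=0$ on the rest of $[0,T]$, so that $0\leqslant f\leqslant4a+1$. Finally, let $v:=v_0+\tau$ and $\varepsilon:=\tau$. The construction takes polynomial time.

*If $w\in L$, then $V(f)\leqslant v$.* Take $\sigma$ from Theorem 3.6(i), and put
$$t(\xi):=\frac13\sum_{i=1}^m\xi_iB^{-i},\qquad\kappa(y):=(yB^{-1},\dots,yB^{-m}).$$
On the support of $\sigma$ we have $|t(\xi)|\leqslant4/B\leqslant1/N$. Therefore
$$\mu:=\bar\mu-\delta_{j/N}+\sum_\xi\sigma(\xi)\,\delta_{j/N+t(\xi)}$$
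is a nonnegative measure on $[0,1]$. Its cost is $v_0+O(1/B)\leqslant v$. With $\theta:=2\pi y/N$, the symmetry of $\sigma$ gives
$$c_\mu(y)=2a(1+\cos\theta\cos j\theta)+\hat\sigma(\kappa(y))\cos j\theta. \tag{6}$$

Recall that $0\leqslant\hat\sigma\leqslant1$. If $\cos j\theta\geqslant0$, both terms of (6) are nonnegative. If $\cos j\theta<0$, then $\operatorname{dist}(\theta,\pi\mathbb Z)>\pi/(2j)$, because $j$ is even. The first term is then at least $1$, by the choice of $a$. Hence $c_\mu\geqslant0$ everywhere.

On the interval at a node of $Y_0$, the function $c_\mu$ is within $O(2^J/B)$ of the target, since atoms have moved by $O(1/B)$. On the interval at $y(k)+r/2$, we use $3N\mid B$ to get
$$\theta\equiv\pi r/N+O(1/B)\pmod{2\pi},\qquad\kappa_i(y)\equiv k_i+O(1/B)\pmod3.$$
By (6), $c_\mu$ is within $O(m/B)$ of the target there. Both errors are at most $\tau$, so $\mu$ is feasible.

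*If $V(f)\leqslant v+\varepsilon$, then $w\in L$.* Let $\mu$ be feasible with cost at most $v_0+2\tau$. Its mass is $O(1)$. By continuity, $c_\mu\geqslant0$ on all of $[0,T]$, and $c_\mu\geqslant\beta-2\tau$ at every node.

**Step 1: locating the mass.** Lemma 4.1(b) gives $\sum\lambda_y=h(0)$ and $\sum\lambda_y\beta(y)=\int P\,d\bar\mu=v_0$. By Lemma 4.1(a),
$$\sum_{y\in Y_0}\lambda_y\bigl(c_\mu(y)-\beta(y)+2\tau\bigr)=\int P\,d\mu-v_0+2\tau h(0)\leqslant O(\tau).$$
Every term on the left is nonnegative. Lemma 4.1(c) therefore yields
$$c_\mu(y)=c_{\bar\mu}(y)+O(\tau)\qquad(y=0,\tfrac12,\dots,N). \tag{7}$$
The inequality $1-\cos2\pi t\geqslant8\|t\|_{\mathbb Z}^2$ and the Cauchy–Schwarz inequality give, for every $y$,
$$\int\|xy\|_{\mathbb Z}\,d\mu(x)\leqslant\sqrt{\|\mu\|\,\bigl(c_\mu(0)-c_\mu(y)\bigr)}. \tag{8}$$
Since $c_{\bar\mu}(N)=c_{\bar\mu}(0)$, we obtain $\int\|Nx\|_{\mathbb Z}\,d\mu=O(\sqrt\tau)$.

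Split $\mu=\mu_0+\dots+\mu_N$ according to the nearest point $l/N$, breaking ties downward. Let $C_l(k)$ and $S_l(k)$ be the $\mu_l$-integrals of $\cos(2\pi xy(k))$ and $\sin(2\pi xy(k))$. Uniformly in $k$ and $0\leqslant r<2N$,
$$c_\mu\bigl(y(k)+\tfrac r2\bigr)=\sum_{l=0}^N\Bigl(C_l(k)\cos\frac{\pi rl}N-S_l(k)\sin\frac{\pi rl}N\Bigr)+O(\sqrt\tau). \tag{9}$$
As functions of $r\in\mathbb Z_{2N}$, these $N+1$ cosines are orthogonal to each other and to the sines. Taking $k=0$ and using (7), we get $\|\mu_l\|=a_l+O(\sqrt\tau)$.

**Step 2: recovering the moments.** Let $k\in\Lambda'$. The average of (9) over $r$ is
$$C_0(k)+O(\sqrt\tau)\leqslant\|\mu_0\|+O(\sqrt\tau)=a_0+O(\sqrt\tau).$$
The corresponding targets have average exactly $a_0$, and each value of $c_\mu$ is at least its target minus $2\tau$. So each of these $2N$ values is within $O(\sqrt\tau)$ of its target. Orthogonality gives, for $k\in\Lambda'$,
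$$C_j(k)=b_k+O(\sqrt\tau),\qquad C_l(k)=a_l+O(\sqrt\tau)\quad(l\neq j). \tag{10}$$

**Step 3: passing to the finite group.** Summing (10) over $l$ for $k=3e_i$ gives $c_\mu(0)-c_\mu(3B^i)=O(\sqrt\tau)$. By (8), $\int\|3B^ix\|_{\mathbb Z}\,d\mu=O(\tau^{1/4})$.

Let $\xi_i(x)$ be the integer nearest to $3B^ix$, reduced modulo $3$, and let $\rho_l$ be the image of $\mu_l$ under $x\mapsto\xi(x)$. For $k\in\{0,1,2\}^m$ we have
$$\|xy(k)-\xi(x)\cdot k/3\|_{\mathbb Z}\leqslant\sum_i\|3B^ix\|_{\mathbb Z}. \tag{11}$$
Consequently,
$$\hat\rho_l(k)=C_l(k)+O(m\tau^{1/4})\qquad\text{for all }k\in\{0,1,2\}^m. \tag{12}$$

For $l\neq j$ and $k\in\Lambda$, (10) and (12) give
$$\tfrac32\,\rho_l\{\xi:\xi\cdot k\neq0\}=\hat\rho_l(0)-\hat\rho_l(k)=O(m\tau^{1/4}).$$
Summing over a basis contained in $\Lambda$, we get $\rho_l\{\xi\neq0\}=O(m^2\tau^{1/4})$. Hence $C_l(k)=a_l+O(m^2\tau^{1/4})$ for $l\neq j$ and *every* $k\in\{0,1,2\}^m$.

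Finally, take $r=N$ in (9). Since $j$ is even and $a_0-a_{j-1}-a_{j+1}=0$, every $k\in\{0,1,2\}^m$ satisfies
$$0\leqslant c_\mu\bigl(y(k)+\tfrac N2\bigr)=\sum_l(-1)^lC_l(k)+O(\sqrt\tau)=\hat\rho_j(k)+O(m^2\tau^{1/4}).$$
Also $\hat\rho_j(k)=b_k+O(m\tau^{1/4})$ on $\Lambda$, by (10) and (12). We have $m^2\tau^{1/4}\leqslant\gamma/C$, and the implied constants do not depend on $C$. For large $C$, the measure $\rho_j$ therefore satisfies (4), and $w\in L$. ∎

COROLLARY 4.3. *Let $h$ be admissible with $h(0)>h_*$. There is $c>0$ such that every deterministic algorithm for* GAP$(h)$ *takes more than $2^{n^c}$ steps on infinitely many inputs.*

*Proof.* By the time hierarchy theorem, some $L\in\mathrm{EXP}$ cannot be decided in time $O(4^{|w|})$. Its reduction has output length at most $|w|^D$ for a constant $D$ and all long $w$. Take $c:=1/D$. ∎

This bound is superpolynomial in the input length. It does not show that a positive power of $T$ is necessary, so a quantitative gap to Theorem 2.2(i) remains.

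The construction also applies without a cost function. Call $F:\mathbb R\to[0,\infty)$ *doubly positive* if it is continuous and positive definite, with $F(0)=1$.

THEOREM 4.4. *The following problem is EXP-complete. The input consists of nonnegative integers $y_1,\dots,y_s$, rationals $b_1,\dots,b_s$ and a rational $\varepsilon>0$, all in binary. Distinguish the case in which some doubly positive $F$ has $\max_i|F(y_i)-b_i|\leqslant\varepsilon$ from the case in which none has $\max_i|F(y_i)-b_i|\leqslant2\varepsilon$.*

*Proof.* For hardness, define $\tau$, $B$ and $y(k)$ as above, with $N=1$ and $C$ a large absolute constant. Use the nodes $y(k)$ and values $b_k$ for $k\in\Lambda'$, with $\varepsilon:=\tau$. If $w\in L$, the function
$$F(y):=\hat\sigma(\kappa(y))=\sum_\xi\sigma(\xi)\cos(2\pi t(\xi)y)$$
is doubly positive, and its error is $O(m/B)\leqslant\varepsilon$.

Conversely, let a doubly positive $F$ have error at most $2\varepsilon$. By Bochner's theorem, $F=c_\mu$ for a probability measure $\mu$ on $\mathbb R$. We have $F(3B^i)\geqslant1-2\tau$. By (8) and (11), the image $\rho$ of $\mu$ under $x\mapsto\xi(x)$ satisfies $\hat\rho(k)=F(y(k))+O(m\sqrt\tau)$ for all $k\in\{0,1,2\}^m$. Thus (4) holds and $w\in L$.

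For membership in EXP, put $Q:=\lceil4(1+\max_iy_i)/\varepsilon\rceil$. Consider even sequences $(u_t)_{t\in\mathbb Z}$ supported in $[-Q,Q]$ with
$$u_0=1,\qquad0\leqslant u_t\leqslant1,\qquad|u_{y_i}-b_i|\leqslant\tfrac54\varepsilon,\qquad\sum_tu_t\cos(2\pi tx)\geqslant0\ \text{ on }[0,1].$$
In the first case of the problem, $u_t:=F(t)\max\{0,1-|t|/Q\}$ is such a sequence. Impose the last condition on an exponentially fine grid, with sufficiently accurate rational cosines and tolerance $\varepsilon/8$. This gives a linear program of exponential size, which is feasible in the first case.

For any solution of this program, the cosine sum is at least $-\varepsilon/4$ everywhere. Dividing all $u_t$ with $t\neq0$ by $1+\varepsilon/4$ then gives a nonnegative positive definite sequence. Its piecewise linear interpolant is doubly positive, since its Fourier transform is the new cosine sum times $(\sin(\pi x)/(\pi x))^2$. Its error is at most $3\varepsilon/2$. Hence the program is infeasible in the second case. ∎

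If nonnegativity of $F$ is dropped, the same problem lies in NP. Indeed, the nodes are integers, so the representing measure can be reduced modulo $1$. By Carathéodory's theorem it needs only $s+1$ atoms, and these can be rounded to polynomially many bits.

## 5. Examples

EXAMPLE 5.1. *Let $h(x):=3/2-x$, the cost in* [13, Examples 4.1–4.3].

In Lemma 4.1 we may take $N=7$ and $j=6$, since $q(0)=1$ and the other values of $q$ sum to $6/7$. With $a=15$ we obtain
$$\bar\mu=30\,\delta_0+15\,\delta_{5/7}+\delta_{6/7}+15\,\delta_1,\qquad v_0=\tfrac{909}{14}.$$
Thus, for binary-encoded $T$, $\varepsilon$ and step functions $0\leqslant f\leqslant61$ on $[0,T]$, it is EXP-complete to distinguish
$$V(f)\leqslant\tfrac{909}{14}+\varepsilon\qquad\text{from}\qquad V(f)>\tfrac{909}{14}+2\varepsilon.$$
After rescaling $y$, the same holds on the unit square with kernel $\cos(2\pi Txy)$. No replacement for the algorithms of [13] can therefore run in polynomial time on this family. For $T=1$, on the other hand, Theorem 2.2(i) computes the value in time polynomial in the size of $f$ and the number of digits required.

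EXAMPLE 5.2. *Let $h(x):=1-\vartheta x$, where $\vartheta<1$ is a fixed rational number.*

If $\vartheta\leqslant0$, then $V(f)=M_f$ and a single atom at the origin is optimal. If $0<\vartheta<1$, then GAP$(h)$ is EXP-complete, however small $\vartheta$ is. In both cases $|V(f)-V(\tilde f)|\leqslant\|f-\tilde f\|_\infty$, so the hardness is not caused by sensitivity of the value to uniform perturbations of $f$.
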